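# Representation points from pre-specified supports: Lower bounds and nearly optimal orderings

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines, up to logarithmic factors, how accurate the representation points of discretization approximation can be. These are $N$ equally weighted points obtained by inverting cumulative density weights along a list of distinct support points. We consider densities on $[0,1]^d$, $d\ge2$, that are bounded away from zero and have bounded mixed derivatives of order $\alpha$. For every pre-specified list, of any length and with any proposal, the worst-case Kolmogorov error is at least of order $N^{-(\alpha+1)/(\alpha+2-1/d)}$. This exponent is attained by reordering a polynomially large quasi-Monte Carlo set after a bounded number of pilot evaluations. We also find the optimal rate for every larger pilot. Finally we consider supports so small that each point is expected to be drawn at least twice. When the offset is random and the sample size is averaged over a dyadic range, the optimal root mean squared error of box probabilities has exponent $2d/(3d-1)$ for every density in the class.

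**KEY WORDS:** Kolmogorov distance; minimax rate; quasi-Monte Carlo; representation point; systematic resampling.

## 1 Introduction

This paper is concerned with representing a distribution, known through an unnormalized density $f$, by $N$ equally weighted points. The discretization approximation of Xiong (2025) does this in two steps. It gives $M$ pre-specified support points masses proportional to $f$, and then inverts the cumulative masses at $N$ equally spaced levels. The first step is quasi-Monte Carlo importance sampling (Dick, Rudolf, and Zhu 2019). The second is the deterministic form of systematic resampling (Kitagawa 1996). Vandewoestyne and Cools (2010) studied a related combination.

Xiong bounded the Kolmogorov error by $C\delta+CM/N$, where $\delta$ is the discrepancy of the support. For low-discrepancy supports this gives $N^{-1/2}$ up to logarithms. He also inferred the rate $N^{-\alpha/(\alpha+1)}$, up to logarithms, for smoothness $\alpha$, using higher-order nets with $M=N^{1/(\alpha+1)}$. That inference applies to moments. It fails for the Kolmogorov distance, since a measure with $M$ atoms is at distance at least $1/(2M)$ from the target. On the other hand, every distribution admits $N$ points with error $O((\log N)^{d-1/2}/N)$ (Aistleitner, Bilyk, and Nikolov 2018). We ask where the limit of the method lies between the exponents $1/2$ and $1$.

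The order of the support is known to matter (Douc, Cappé, and Moulines 2005). In one dimension, sorting makes the resampling error at most $1/(2N)$, and in higher dimensions the usual substitute is the Hilbert curve (Gerber, Chopin, and Whiteley 2019). The closest lower bound we know is that of Li, Wang, Deng et al. (2022): no ordering rule improves the variance $N^{-1-2/d}$ of stratified resampling for Lipschitz functions. That result concerns independent strata and worst-case particles and weights. Here the levels are deterministic, the user chooses the particles, and the weights come from a smooth function. Zhu and Dick (2014) gave a worst-case lower bound for a different mechanism, deterministic acceptance-rejection.

For smooth densities bounded away from zero, we prove a lower bound that covers all sets of distinct support points, all orders, all proposals, and all inversion levels. These may be chosen after a pilot stage, as in Xiong's two-stage implementation. Once the pilot size exceeds a constant, the bound is attained up to logarithms by reordering a sufficiently large quasi-Monte Carlo set. With a bounded pilot, the optimal exponent lies strictly between $\alpha/(\alpha+1)$ and $1$.

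Section 2 states these results. Section 3 treats small supports, and Section 4 discusses limitations. The Appendix contains the proofs.

## 2 Representation points on the unit hypercube

### 2.1 Designs and two-stage rules

Fix integers $d\ge2$ and $\alpha\ge1$ and a number $B>1$. Positive constants $c,C,\ldots$ depend only on $d,\alpha,B$. For a function on $[0,1]^d$ whose derivatives $\partial^{\mathbf k}f$, $\mathbf k\in\{0,\ldots,\alpha\}^d$, are continuous, let $\|f\|_\alpha$ be the largest of their supremum norms. Put
$$\mathcal F=\{f:\ \|f\|_\alpha\le B,\ f\ge1/B\}.$$
Let $\mu_f$ have density $\bar f=f/\int f$, so that $B^{-2}\le\bar f\le B^2$. The Kolmogorov distance is
$$d_K(\nu_1,\nu_2)=\sup_x|\nu_1([0,x])-\nu_2([0,x])|.$$
The discrepancy of a finite set is the distance of its empirical measure from the uniform distribution.

A *design* consists of a list of distinct points $a_1,\ldots,a_M\in[0,1]^d$, positive numbers $w_1,\ldots,w_M$, and levels $u_1,\ldots,u_N\in[0,1)$. A proposal density $\psi$ corresponds to $w_i=1/\psi(a_i)$. Define
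$$p_i=\frac{w_if(a_i)}{\sum_lw_lf(a_l)},\qquad q_i=\sum_{l\le i}p_l,\qquad X_j=a_i\ \text{ if }\ q_{i-1}\le u_j<q_i. \tag{1}$$
Let $\mu_{N,f}$ be the empirical measure of the representation points $X_1,\ldots,X_N$. The design is *standard* if $w_i=1$ and $u_j=(2j-1)/(2N)$. This is the procedure in Section 2.2 of Xiong (2025).

A *two-stage rule* with pilot size $M_0\ge0$ evaluates $f$ at no more than $M_0$ points, which may be chosen sequentially. It then selects a design from these values and applies (1). All choices are deterministic, and $M$ is unrestricted. The case $M_0=0$ is a pre-specified design.

Our rate is defined by
$$\gamma=\frac1{\alpha+2-1/d},\qquad J=M_0+N^\gamma,\qquad \kappa=\Big(1+\frac N{J^\alpha}\Big)^{1/(2d-1)},\qquad r(N,M_0)=\frac{\kappa^{d-1}}N.$$
Thus
$$r(N,M_0)\asymp\begin{cases}N^{-(\alpha+1)/(\alpha+2-1/d)},& M_0\le N^\gamma,\\ N^{-d/(2d-1)}M_0^{-\alpha(d-1)/(2d-1)},& N^\gamma\le M_0\le N^{1/\alpha},\\ N^{-1},& M_0\ge N^{1/\alpha}.\end{cases}$$

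### 2.2 Lower bound

**Theorem 1.** *For all $N\ge1$ and $M_0\ge0$, every two-stage rule with pilot size $M_0$ satisfies*
$$\sup_{f\in\mathcal F}d_K(\mu_{N,f},\mu_f)\ge c\,r(N,M_0).$$

The proof divides the cube into $K^d$ cells and varies the mass of $f$ among them. If the density can be changed substantially without moving any $X_j$ to another cell, the error is large. Otherwise the densities that move no point form a small polytope. At a vertex of this polytope, the number of points about to change cells is of order at least $K^d$. At least order $K^{d-1}$ of them are about to cross the same hyperplane, and an arbitrarily small perturbation makes their errors add up.

Passing to a vertex is familiar from Beck and Fiala (1981). Counting the hyperplanes crossed by a path goes back at least to Chazelle and Welzl (1989).

### 2.3 Attainability

No special support or proposal is needed to match Theorem 1. It is enough to choose the order.

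**Theorem 2.** *There are constants $M_*,N_*,c_0,C$ with the following property. Let $N\ge N_*$ and $M_0\ge M_*$, and let $\mathcal A$ be any finite set with discrepancy*
$$\delta\le c_0N^{-(d+1)(d+2)}. \tag{2}$$
*Then some two-stage rule with pilot size $M_0$, using only standard designs that are orderings of $\mathcal A$, satisfies*
$$\sup_{f\in\mathcal F}d_K(\mu_{N,f},\mu_f)\le C(\log N)^{(\alpha+3)d}\,r(N,M_0).$$
*If $B$ is sufficiently close to one, depending on $d$ and $\alpha$, one can take $M_*=0$.*

Condition (2) holds for a polynomially long initial segment of the Halton or Sobol' sequence. For $d=2$ and a pilot of constant size $M_*$, the optimal exponents for $\alpha=1,2,3$ are $4/5$, $6/7$, and $8/9$. Enlarging the pilot up to $N^\gamma$ does not change them. In every dimension $d\ge2$, the error $N^{-1+o(1)}$ is attainable if and only if $M_0\ge N^{1/\alpha-o(1)}$.

The construction rests on the following fact. The order alone can make each representation point choose between two prescribed locations, according to the sign of a prescribed linear functional of $f$.

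**Lemma 1.** *Let $\mathcal A$ satisfy (2). For $j=1,\ldots,N$, let $y_j^+,y_j^-\in[0,1]^d$, and let $g_j$ be measurable with $|g_j|\le1$. Then $\mathcal A$ has an ordering whose standard design has the following property. For every $f\in\mathcal F$ and every $j$, there is a sign $\sigma_j$ such that*
$$\|X_j-y_j^{\sigma_j}\|_\infty\le1/N,\qquad \sigma_j\int g_jf\ge-1/N.$$

We use these choices to reproduce the wavelet coefficients of $\bar f$. Dwivedi, Feldheim, Gurel-Gurevich et al. (2019) likewise used two choices per point to control Haar coefficients, in an online problem. In our construction each wavelet moves points only parallel to a shortest side of its support, so few wavelets affect any one box. This gives a bound for a single design.

**Proposition 1.** *There is $\varepsilon_0>0$ for which the following holds. Let $N$ be sufficiently large, let $\mathcal A$ satisfy (2), and let $f_0\in\mathcal F$, $0<\varepsilon\le\varepsilon_0$, and $1\le2^m\le2N^{2/3}$ with $m$ an integer. Then $\mathcal A$ has an ordering whose standard design satisfies*
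$$d_K(\mu_{N,f},\mu_f)\le C(\log N)^{2d}\left\{\frac{2^{m(1-1/d)}}N+2^{-m}\min(\varepsilon,2^{-\alpha m})\right\}$$
*for all $f\in\mathcal F$ with $\|f-f_0\|_\infty\le\varepsilon$.*

## 3 Representation points from small supports

Xiong's bound is informative only when $M$ is smaller than $N$, and it holds for all large $N$ with the same list. In this setting there is a second obstruction, which applies to each individual density.

Fix a list and its numbers $w_i$. Let $N$ be uniform on $\{n+1,\ldots,2n\}$, let $U$ be independent and uniform on $[0,1)$, and take $u_j=(j-1+U)/N$. Define
$$\Delta_n(f)=\sup_x\Big\{E\big|\mu_{N,f}([0,x])-\mu_f([0,x])\big|^2\Big\}^{1/2}.$$

**Theorem 3.** *(i) Let $f\in\mathcal F$. Let the list and the $w_i$ be arbitrary, possibly depending on $f$, subject to $\min_ip_i\ge2/n$. Then*
$$\Delta_n(f)\ge c\,n^{-2d/(3d-1)}.$$

*(ii) For sufficiently large $n$, the first $M=\lfloor n^{2d/(3d-1)}\rfloor$ Halton points have an ordering such that, with $w_i=1$, every $f\in\mathcal F$ satisfies $\min_ip_i\ge2/n$ and*
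$$\Delta_n(f)\le C(\log n)^d\,n^{-2d/(3d-1)}.$$

When $w_i=1$, the condition in (i) holds for all $M\le n/(2B^2)$. The exponent does not involve $\alpha$, and it is smaller than $\alpha/(\alpha+1)$ once $\alpha>2d/(d-1)$. Part (i) also bounds the root mean squared Kolmogorov distance from below.

## 4 Discussion

We have identified the minimax Kolmogorov rate of representation points, apart from logarithmic factors, for smooth densities bounded away from zero and pilots above a constant size.

Several restrictions should be kept in mind. Theorem 1 is a worst-case statement about deterministic rules. Its proof uses the distinctness of the support points and densities close to ties in (1), and it does not cover randomized designs. Theorem 2 is an existence result: the support is very large and the order depends on $N$. Theorem 3 averages over the offset, so it does not treat the midpoint offset separately.

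We do not know the smallest support that attains $r(N,M_0)$, or whether the pilot can be omitted for large $B$.

## Appendix

Let $I$ denote an indicator. For $D\subset[0,1]^d$ put $e_i(D)=I_D(a_i)-I_D(a_{i+1})$, where $a_{M+1}=a_1$. The index of $X_j$ is at most $i$ exactly when $u_j<q_i$. Telescoping therefore gives
$$N\mu_{N,f}(D)=NI_D(a_M)+\sum_{i<M}\sum_{j=1}^Ne_i(D)\,I(u_j<q_i). \tag{3}$$

Let $\mathcal Q_K$ be the partition of $[0,1]^d$ into products of the intervals $[0,1/K],(1/K,2/K],\ldots,(1-1/K,1]$. The indicator of each cell is a signed sum of at most $2^d$ indicators of boxes $[0,x]$. Let $\mathcal H_K$ consist of the $d(K-1)$ boxes $\{x:x_l\le k/K\}$, where $1\le l\le d$ and $1\le k<K$. Any two cells are separated by a member of $\mathcal H_K$.

### Proof of Theorem 1

Write $\mathcal E$ for the worst-case error. Since $\mu_{N,f}$ has an atom of mass at least $1/N$, we have $\mathcal E\ge1/(2N)$. We may therefore assume $K=\lfloor\kappa\rfloor\ge8d$. Then $N/J^\alpha\ge\kappa^{2d-1}/2$. Also $N\le J^{1/\gamma}$, which gives $K^d\le2J$.

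Run the rule on $f\equiv1$, and let $\mathcal Z$ be its set of pilot points. Every $f\in\mathcal F$ that equals one on $\mathcal Z$ receives the same design. We use only such densities.

*Step 1: a family of densities.* Let $R$ be the least positive integer with $(KR)^d\ge4M_0$. Then $(KR)^d\le CJ$. Call $Q\in\mathcal Q_K$ good if it contains at most $R^d/2$ pilot points. At least $K^d/2$ cells are good. In each good cell choose $\lceil R^d/2\rceil$ cells of $\mathcal Q_{KR}$ that miss $\mathcal Z$.

Fix a nonzero smooth $\phi\ge0$ with compact support in $(0,1)^d$ and $\|\phi\|_\alpha\le(1-1/B)/2$. Let $\phi_Q(x)$ be the sum of $(KR)^{-\alpha d}\phi(KR(x-v))$ over the lower corners $v$ of the cells chosen in $Q$. All the $\phi_Q$ have the same integral $b$, and
$$b\ge cJ^{-\alpha}K^{-d}\ge c'\kappa^{d-1}/N. \tag{4}$$

Let $W$ be the space of real vectors $\theta$, indexed by the good cells, whose coordinates sum to zero. Then $\dim W\ge K^d/2-1$. Put $f_\theta=1+\sum_Q\theta_Q\phi_Q$. This function integrates to one and equals one on $\mathcal Z$. If $\|\theta\|_\infty\le1$, it satisfies both inequalities defining $\mathcal F$ strictly.

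*Step 2: a polytope.* Define the linear functionals
$$L_{ij}(f)=\sum_{l\le i}w_lf(a_l)-u_j\sum_{l\le M}w_lf(a_l).$$
For positive $f$, the inequality $u_j<q_i$ is equivalent to $L_{ij}(f)>0$. Consider all pairs $(i,j)$ for which $i<M$ and $a_i,a_{i+1}$ lie in different cells of $\mathcal Q_K$. Let $P\subset W$ be the polyhedron defined by the following constraints, one for each such pair:
$$L_{ij}(f_\theta)\ge0\ \text{ if }L_{ij}(1)>0,\qquad L_{ij}(f_\theta)\le0\ \text{ if }L_{ij}(1)\le0.$$
It contains the origin.

Suppose that $P$ contains a vector with $\|\theta\|_\infty=1$. For each of these pairs, $L_{ij}(f_{\theta/2})>0$ if and only if $L_{ij}(1)>0$. By (3), the densities $1$ and $f_{\theta/2}$ place the same number of representation points in each cell. Yet their probabilities of some cell differ by $b/2$. Hence $2^{d+1}\mathcal E\ge b/2$, and (4) proves the theorem in this case.

Otherwise, by convexity, $P$ is a polytope inside $\{\|\theta\|_\infty<1\}$. Take a vertex $\theta^*$ and put $f^*=f_{\theta^*}$. The linear parts of the constraints active at $\theta^*$ have rank $\dim W$. Each active pair has $e_i(H)\ne0$ for some $H\in\mathcal H_K$. Since rank is subadditive, there is one $H$ for which the pairs in
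$$\Gamma=\{(i,j):\ i<M,\ e_i(H)\ne0,\ L_{ij}(f^*)=0\}$$
have linear parts of rank at least $\dim W/(dK)$.

*Step 3: breaking the ties.* Let $i_1<\cdots<i_T$ index the support points outside $\mathcal Z$. The rank bound implies $T\ge1$. For $g$ vanishing on $\mathcal Z$, put $S_t(g)=\sum_{k\le t}w_{i_k}g(a_{i_k})$, with $S_0=0$. Let $t(i)=\#\{k:i_k\le i\}$. Then
$$L_{ij}(g)=S_{t(i)}(g)-u_jS_T(g).$$
Let $\mathcal T=\{t(i):(i,j)\in\Gamma\}\setminus\{0,T\}$. The linear parts belonging to $\Gamma$ lie in the span of $S_T$ and the $S_t$ with $t\in\mathcal T$. Consequently
$$|\mathcal T|\ge\frac{K^d/2-1}{dK}-1\ge\frac{K^{d-1}}{4d}.$$

The support points are distinct. Thus, for any reals $s_1,\ldots,s_{T-1}$, some polynomial $g$ vanishes on $\mathcal Z$ and has $S_t(g)=s_t$ for $1\le t<T$ and $S_T(g)=1$. For small $\eta>0$, the function $f^*+\eta g$ belongs to $\mathcal F$, and every nonzero $L_{ij}(f^*)$ keeps its sign. By (3),
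$$N\mu_{N,f^*+\eta g}(H)=n_0+\sum_{t\in\mathcal T}\chi_t(s_t),\qquad \chi_t(s)=\sum_{(i,j)\in\Gamma,\ t(i)=t}e_i(H)\,I(s>u_j),$$
where $n_0$ does not depend on the $s_t$.

For $(i,j)\in\Gamma$ we have $u_j=q_i(f^*)$, and $q_i(f^*)$ is strictly increasing in $i$. Terms with different $i$ therefore jump at different places, so each $\chi_t$ takes at least two integer values. Maximizing all the $\chi_t$, and then minimizing them all, gives two densities whose counts in $H$ differ by at least $|\mathcal T|$. Their probabilities of $H$ both tend to $\mu_{f^*}(H)$ as $\eta\to0$. Hence $2\mathcal E\ge|\mathcal T|/N\ge c\kappa^{d-1}/N$. ∎

### Proof of Lemma 1

Let $D_j^\pm\in\mathcal Q_N$ contain $y_j^\pm$, and put $\tau=N^{-d-1}/(12B^2)$. Define
$$v_{j2}=u_j+\tau g_j,\qquad v_{j1}=v_{j2}-\frac{I_{D_j^+}}{4N},\qquad v_{j3}=v_{j2}+\frac{I_{D_j^-}}{4N}.$$
These three functions take values in $[(j-1)/N,j/N]$. Therefore
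$$0\le v_{11}\le v_{12}\le v_{13}\le v_{21}\le\cdots\le v_{N3}\le1.$$

Let $G$ be a multiple of $N$, and enumerate the $m_Q$ points of $\mathcal A$ in each $Q\in\mathcal Q_G$. For $0\le v\le1$, let $\mathcal A(v)$ contain the first $\lfloor m_Qv_Q\rfloor$ points of each $Q$, where $v_Q$ is the average of $v$ on $Q$. The sets $\mathcal A(v_{jk})$ are nested. Order $\mathcal A$ so that all of them are initial segments.

With $M=|\mathcal A|$, we have $|m_Q/M-G^{-d}|\le2^d\delta$ and $1/M\le2\delta$. Replacing $f$ on each cell by its central value gives
$$\Big|\frac1M\sum_{a\in\mathcal A(v)}f(a)-\int vf\Big|\le\frac{dB}G+(2^d+2)BG^d\delta.$$
Take $G$ to be a sufficiently large constant integer multiple of $N^{d+2}$, and then take $c_0$ small. The right side is then at most $\tau/(2N)$. It follows that
$$\Lambda_{jk}=\frac1M\Big\{\sum_{a\in\mathcal A(v_{jk})}f(a)-u_j\sum_{a\in\mathcal A}f(a)\Big\}$$
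differs from $\int(v_{jk}-u_j)f$ by at most $\tau/N$. By (1), $X_j\in\mathcal A(v_{jk})$ if and only if $\Lambda_{jk}>0$.

Now $|\tau\int g_jf|\le\tau B$, while $(4N)^{-1}\int_{D_j^\pm}f\ge3\tau B$. Thus $\Lambda_{j1}<0<\Lambda_{j3}$. If $\Lambda_{j2}>0$, then $X_j\in\mathcal A(v_{j2})\setminus\mathcal A(v_{j1})\subset D_j^+$ and $\int g_jf\ge-1/N$. If $\Lambda_{j2}\le0$, then $X_j\in\mathcal A(v_{j3})\setminus\mathcal A(v_{j2})\subset D_j^-$ and $\int g_jf\le1/N$. ∎

### Proof of Proposition 1

Write $\beta_k=\min(\varepsilon,2^{-\alpha k})$, and identify densities with their measures.

*Step 1: expansion.* We use the orthogonal basis of $L^2[0,1]$ of Alpert (1993), scaled to supremum norm one. Level zero consists of the Legendre polynomials of degree below $\alpha$. At level $k\ge1$, each dyadic interval of length $2^{1-k}$ supports $\alpha$ piecewise polynomial functions orthogonal to all polynomials of degree below $\alpha$. They are translates and dilates of $\alpha$ fixed functions. All basis functions except the constant integrate to zero.

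A tensor product $\omega$ of level $\mathbf k$ is supported on a closed dyadic box $R_\omega$. With $|\mathbf k|=\sum_lk_l$, we have $\int\omega^2\asymp|R_\omega|\asymp2^{-|\mathbf k|}$. Put $b_\omega(g)=\int g\omega/\int\omega^2$. Clearly $|b_\omega(g)|\le C\|g\|_\infty$. Integrating by parts $\alpha$ times in each variable with $k_l\ge1$ also gives $|b_\omega(g)|\le C2^{-\alpha|\mathbf k|}\|g\|_\alpha$. Hence
$$|b_\omega(\bar f-\bar f_0)|\le C\beta_{|\mathbf k|},$$
and the coefficient of the constant is zero.

Let $\zeta$ be the part of the expansion of $\bar f-\bar f_0$ with $|\mathbf k|>m$. At each level, at most $\alpha^d$ functions have a nonzero integral over a given box $[0,x]$. Therefore
$$\sup_x\Big|\int_{[0,x]}\zeta\Big|\le C\sum_{|\mathbf k|>m}2^{-|\mathbf k|}\beta_{|\mathbf k|}\le C(m+1)^{d-1}2^{-m}\beta_m. \tag{5}$$

*Step 2: switches.* For each nonconstant $\omega$ with $|\mathbf k|\le m$, choose a coordinate $l$ such that $k_l$ is maximal and the $l$th factor integrates to zero. Split all factors into positive and negative parts. This writes $\omega$ as a sum of at most $2^{d-1}$ nonzero terms $\lambda_s(\nu_s^+-\nu_s^-)$. Here $|\lambda_s|\le|R_\omega|$, and $\nu_s^\pm$ are product probability densities on $R_\omega$ that differ only in the $l$th factor. They are bounded by $C/|R_\omega|$, because only finitely many shapes occur.

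Call each term a *switch*. Let $l_s$ be its chosen coordinate and $V_s$ the corresponding side of $R_\omega$. There are at most $C(m+1)^{d-1}2^m$ switches. Since $\max_lk_l\ge|\mathbf k|/d$, every $x$ satisfies
$$\#\{s:x_{l_s}\in V_s\}\le C\sum_{|\mathbf k|\le m}2^{|\mathbf k|(1-1/d)}\le C(m+1)^{d-1}2^{m(1-1/d)}. \tag{6}$$

For a switch belonging to $\omega$, put $z_s=N\lambda_sb_\omega(\bar f-\bar f_0)$. For a suitable constant $C_1$,
$$|z_s|\le T_s:=\lceil C_1N2^{-|\mathbf k|}\beta_{|\mathbf k|}\rceil,$$
and $T_s$ does not depend on $f$. Using $\beta_k\le\sqrt\varepsilon\,2^{-k/2}$, we have almost everywhere
$$\sum_sT_s(\nu_s^++\nu_s^-)\le C\sum_{|\mathbf k|\le m}\big(N\beta_{|\mathbf k|}+2^{|\mathbf k|}\big)\le C\big(N\sqrt\varepsilon+(m+1)^d2^m\big)\le\frac N{B^2}, \tag{7}$$
provided $\varepsilon_0$ is small and $N$ is large. Thus $\rho=N\bar f_0-\sum_sT_s(\nu_s^++\nu_s^-)$ is nonnegative, with integer mass $N_0=N-2\sum_sT_s$. Moreover,
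$$N\bar f=\rho+\sum_s\big\{(T_s+z_s)\nu_s^++(T_s-z_s)\nu_s^-\big\}+N\zeta. \tag{8}$$

*Step 3: candidate locations.* Theorem 1 of Aistleitner, Bilyk, and Nikolov (2018) states that, for $k\ge2$, every probability measure on $[0,1]^d$ is within Kolmogorov distance $C(\log k)^{d-1/2}/k$ of some $k$-point empirical measure. Hence there are $N_0$ points whose count in each $[0,x]$ differs from $\rho([0,x])$ by at most $C(\log N)^d$. This is trivial if $N_0\le1$. Call these the fixed points.

The first $k$ Halton points have discrepancy at most $C(\log 2k)^d/k$ (Niederreiter 1992). It follows that any consecutive block among the first $N$ points, shifted modulo one, has counting error at most $C(\log N)^d$ in every box.

For each switch, shift the first $2T_s$ Halton points by an independent uniform vector. Apply the marginal quantile functions of $\nu_s^\pm$ to obtain $y_{st}^\pm\in R_\omega$ for $1\le t\le2T_s$. The points $y_{st}^+$ and $y_{st}^-$ differ only in coordinate $l_s$. For $0\le k\le2T_s$, define
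$$E_s(k,x)=\sum_{t\le k}\big\{I(y_{st}^+\le x)-\nu_s^+([0,x])\big\}+\sum_{t>k}\big\{I(y_{st}^-\le x)-\nu_s^-([0,x])\big\}.$$
Quantile maps pull boxes back to boxes, so $|E_s(k,x)|\le C(\log N)^d$. Each $E_s(k,x)$ has mean zero.

Apply Hoeffding's inequality and a union bound over $x\in\{0,1/N,\ldots,1\}^d$. This shows that the shifts can be fixed so that, on this grid,
$$\Big|\sum_sE_s(T_s,x)\Big|\le C(\log N)^{3d/2}2^{m/2}. \tag{9}$$
Monotonicity of the counts and (7) extend (9) to all $x$. None of these choices depends on $f$.

*Step 4: the order.* For a switch $s$ belonging to $\omega$, put
$$g_{st}=\frac{\lambda_s\omega}{\int\omega^2}-\lambda_sb_\omega(\bar f_0)+\frac{T_s-t}N.$$
Then $|g_{st}|\le C_2$ and $N\int g_{st}\bar f=T_s+z_s-t$. Apply Lemma 1 to the triples $(y_{st}^+,y_{st}^-,g_{st}/C_2)$, together with $(y,y,0)$ for each fixed point $y$. There are exactly $N$ triples.

For any admissible $f$, the resulting signs satisfy $\sigma_{st}(T_s+z_s-t)\ge-C_2B$. So, with a bounded number of exceptions per switch, $\sigma_{st}$ is positive exactly when $t\le T_s+z_s$. Consequently
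$$\widetilde E_s(x)=\#\{t:y_{st}^{\sigma_{st}}\le x\}-(T_s+z_s)\nu_s^+([0,x])-(T_s-z_s)\nu_s^-([0,x])$$
equals $E_s(\lfloor T_s+z_s\rfloor,x)+O(1)$, which is $O((\log N)^d)$.

If $x_{l_s}\notin V_s$, the count does not depend on the signs, and $\nu_s^+([0,x])=\nu_s^-([0,x])$. In that case $\widetilde E_s(x)=E_s(T_s,x)$ exactly. By (6), (9), and $d\ge2$,
$$\sup_x\Big|\sum_s\widetilde E_s(x)\Big|\le C(\log N)^{2d}2^{m(1-1/d)}.$$
Together with (5) and (8), this proves the asserted bound for the empirical measure of the fixed points and the $y_{st}^{\sigma_{st}}$. Each $X_j$ is within $1/N$ of the corresponding point in every coordinate. Since $\bar f\le B^2$, this adds at most $dB^2/N$ to the error. ∎

### Proof of Theorem 2

We may assume $M_0\le N$, because $r(N,M_0)\asymp1/N$ for $M_0\ge N$.

The pilot is a sparse grid (Smolyak 1963). Let $\Pi_k$ be piecewise polynomial interpolation of degree below $\alpha$ on the dyadic intervals of length $2^{-k}$, at $\alpha$ fixed relative nodes. Put $\Pi_{-1}=0$. Applying the interpolation error bound one variable at a time gives
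$$\Big\|\bigotimes_{l=1}^d(\Pi_{k_l}-\Pi_{k_l-1})g\Big\|_\infty\le C2^{-\alpha|\mathbf k|}\|g\|_\alpha.$$
These terms sum to $g$, and those with $|\mathbf k|\le k$ use at most $C(k+1)^{d-1}2^k$ values. If $g$ vanishes at the points used, then $\|g\|_\infty\le C(k+1)^{d-1}2^{-\alpha k}\|g\|_\alpha$.

Take the largest $k$ allowed by $M_0$. Two members of $\mathcal F$ with the same pilot values then differ uniformly by at most
$$\varepsilon=CM_0^{-\alpha}(\log M_0)^{(\alpha+1)(d-1)}.$$
Choose $M_*$ so that $\varepsilon\le\varepsilon_0$ for all $M_0\ge M_*$.

The rule selects any $f_0\in\mathcal F$ consistent with the pilot values. It then uses the order of Proposition 1 with $\kappa^d/2<2^m\le\kappa^d$, which is allowed because $\kappa^d\le2N^{2/3}$.

If $M_0\le N^\gamma$, then $\kappa^d\ge cJ$, and so $2^{-\alpha m}\le CJ^{-\alpha}$. If $M_0>N^\gamma$, then $\varepsilon\le CJ^{-\alpha}(\log N)^{(\alpha+1)(d-1)}$. In both cases the error is at most
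$$C(\log N)^{(\alpha+3)d}\big(\kappa^{d-1}/N+\kappa^{-d}J^{-\alpha}\big).$$
The definition of $\kappa$ gives $\kappa^{-d}J^{-\alpha}\le\kappa^{d-1}/N$, which proves the bound.

For the last assertion, take the $\varepsilon_0$ belonging to $B=2$, and suppose $B\le\min(2,1+\varepsilon_0)$. Then Proposition 1 with $f_0\equiv1$ and $\varepsilon=\varepsilon_0$ covers all of $\mathcal F$, so the case $M_0\le N^\gamma$ needs no pilot. In the other case $M_0$ is large because $N$ is. ∎

### Proof of Theorem 3

For $D=[0,x]$ put $\Psi_D(k)=\sum_{i=1}^Me_i(D)\exp(2\pi\mathrm ikq_i)$. Direct integration of (1) shows that, for fixed $N$ and each integer $h\ne0$,
$$\int_0^1\mu_{N,f}(D)\exp(2\pi\mathrm ihU)\,dU=\frac{\Psi_D(hN)}{2\pi\mathrm ihN}.$$
The mean over $U$ is $\sum_ip_iI_D(a_i)$. Parseval's identity gives
$$E|\mu_{N,f}(D)-\mu_f(D)|^2=\Big|\sum_ip_iI_D(a_i)-\mu_f(D)\Big|^2+\sum_{h\ge1}E\frac{|\Psi_D(hN)|^2}{2\pi^2h^2N^2}. \tag{10}$$

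Montgomery and Vaughan (1974) proved that, if real numbers $\xi_i$ are $\eta$-separated modulo one, then
$$\Big|\sum_{i\ne k}\frac{z_i\bar z_k}{\sin\pi(\xi_i-\xi_k)}\Big|\le\eta^{-1}\sum_i|z_i|^2.$$
Taking $\eta=2/n$ and summing the geometric series in $N$, we obtain
$$\frac12\sum_i|z_i|^2\le E\Big|\sum_iz_i\exp(2\pi\mathrm iN\xi_i)\Big|^2\le\frac32\sum_i|z_i|^2. \tag{11}$$

(i) Write $\Delta=\Delta_n(f)$. It is positive by (10), since $\mu_f$ has no atoms. Let $K=\lfloor(2^{d+1}B^2\Delta)^{-1/d}\rfloor$. If $K<2$, then $\Delta\ge c$ and we are done.

Otherwise every $Q\in\mathcal Q_K$ has $\mu_f(Q)\ge2^{d+1}\Delta$. A cell without support points would have $\mu_f(Q)\le2^d\Delta$. Hence the list visits all $K^d$ cells, and some $H\in\mathcal H_K$ satisfies
$$\sum_ie_i(H)^2\ge\frac{K^d-1}{d(K-1)}\ge\frac{K^{d-1}}d.$$
The numbers $q_1,\ldots,q_M$ are $2/n$-separated modulo one. The term $h=1$ of (10), together with (11), gives
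$$\Delta^2\ge cK^{d-1}n^{-2}\ge c'\Delta^{-(d-1)/d}n^{-2},$$
which is the assertion.

(ii) For large $n$ we have $p_i\ge1/(B^2M)\ge2/n$. Let $\delta=C(\log M)^d/M$ bound the discrepancy, and put $K=\lfloor(2^{d+1}\delta)^{-1/d}\rfloor$. Every cell of $\mathcal Q_K$ contains a support point. List the cells so that consecutive ones share a face, and list the points cell by cell.

If $i<M$ and $e_i([0,x])\ne0$, then $|a_{il}-x_l|\le2/K$ for some $l$. Therefore
$$\ell:=\sum_ie_i([0,x])^2\le1+dM(4/K+2\delta)\le CM^{1-1/d}\log M.$$

For $h\ge1$, divide the indices into $2h$ groups according to $\lceil2hq_i\rceil$. Within a group, the numbers $hq_i$ are $2/n$-separated modulo one. By (11) and the Cauchy–Schwarz inequality, $E|\Psi_D(hN)|^2\le3h\ell$. Also $|\Psi_D|\le\ell$. The series in (10) is thus at most $C\ell\log(2+\ell)/n^2$.

Theorem 2 of Dick, Rudolf, and Zhu (2019) gives $d_K(\sum_ip_i\delta_{a_i},\mu_f)\le C\delta$ uniformly on $\mathcal F$, which bounds the first term of (10). Hence
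$$\Delta_n(f)^2\le C(\log M)^{2d}\big(M^{-2}+M^{1-1/d}n^{-2}\big).$$
Substituting the value of $M$ completes the proof. ∎
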